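# A Short Convergence Proof for Graph Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Federated Learning (GFL) trains one model on clients that are the nodes of a graph and that see only estimates of each other's hidden representations. Wu, Zhang, Li, Yang and Li stated a non-convex convergence theorem for this procedure, with a proof built on five lemmas. We replace that proof by one scalar recursion and one descent inequality. The resulting bound is explicit and covers the entire range of learning rates in the original theorem. The printed theorem is false in three respects: it omits an error floor, it has an extra factor $1/N$, and it lacks an exponential factor at large learning rates. We prove the corrected theorem, and two one-dimensional examples show that each correction is unavoidable.

## 1 Introduction

In GFL [1], $N$ clients take $I$ local steps with learning rate $\eta$ between rounds of model averaging. The loss of a client depends on the data of other clients, which it sees only through estimated hidden representations. Its gradients are therefore both noisy and biased.

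Let $R_T$ be the mean squared gradient norm along the averaged iterates. The main result of Wu et al. [1, Theorem 4.1] asserts that, whenever $I\eta^2<1/(13\rho_f^2)$,

$$
R_T\le \mathcal O\Big(\frac1{\eta T}\Big)+\mathcal O\Big(\frac{I^2\eta^2\sigma_{\mathcal G}^2}{N}\Big)+\mathcal O\big(I^2\eta^2\sigma_H^2\big)+\mathcal O\Big(\frac{I^2\eta^2\kappa^2\lambda}{N}\Big). \tag{1}
$$

Here $\rho_f$ is the smoothness constant, and $\sigma_{\mathcal G}$, $\sigma_H$ and $\kappa$ measure sampling noise, representation error and heterogeneity. The number $\lambda$ is an inverse connectivity of the graph. The last step of their proof also assumes

$$
I^2\eta^2>1/(26\rho_f^2), \tag{2}
$$

which is absent from the statement.

That proof bounds the squared distance between clients by a double sum of earlier squared distances, and then absorbs the sum into the left-hand side. **Can this step, and the lemmas that prepare it, be removed?** They can. If errors are measured in root mean square, a single quantity controls both the drift of the clients and the error in the averaged gradient. It satisfies a one-step linear recursion.

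**Contributions.** The bound (1) cannot be proved exactly as printed, because it is false. We establish the following.

- A short, self-contained proof of an explicit bound for every $I$ and every $\eta\le1/\rho_f$ (Theorem 4.1). The proof uses no independence between clients, no unrolled sums and no absorption argument.
- Under (2), the bound (1) on its whole stated range, with the last three terms multiplied by $e^{2I\eta\rho_f}$ and the last also multiplied by $N$ (Corollary 4.2). In particular, (1) holds under (2) if its constants may depend on $N$ and $I$.
- Examples showing that condition (2), the dependence on $N$ and the dependence on $I$ are each necessary for (1) (Section 5). Proposition 4.3 identifies the two terms that must be added when (2) fails.

## 2 Related Works

**Convergence of Federated Averaging.** We know of no earlier proof of the GFL theorem other than [1]. The closest result for ordinary federated averaging is Theorem 1 of Yu, Jin and Yang [2] with zero momentum. Their Lemma 2, a three-term splitting of the gradients, reappears as Lemma A.2 of [1]. They assume unbiased, independent noise and $I\eta\rho_f\le1/6$. In return they obtain sharper noise terms, which we do not reproduce.

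Other analyses [3, 4] use a recursion for the squared drift, with a Young inequality tuned to $I$. Recent work weakens the heterogeneity and variance assumptions for unbiased gradients, in the convex [5] and non-convex [6] settings.

**Origins of the Argument.** The ingredients of our proof are known.

- Following the averaged iterate between communication rounds is standard [2, 7].
- The descent inequality for inexact gradients, and the error floor caused by bias, appear in Ajalloeian and Stich [8].
- The graph enters through Fiedler's variational description of algebraic connectivity [9].
- The closest idea is the geometric drift estimate of Wang et al. [10, Theorem 1]. They compare deterministic local gradient descent with an auxiliary centralized trajectory, for convex losses. Lucchetti and Völp [11, Proposition 5.4] give a deterministic one-round version without convexity.

Our step is to run this kind of recursion in $L^2$ over clients and samples, centered at the averaged iterate. It then handles noise, bias and heterogeneity together. Its output is exactly the error in the descent inequality, so no auxiliary trajectory is needed.

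**Notations.** The norm $\|\cdot\|$ is Euclidean. For a family $X=(X_1,\dots,X_N)$ of random vectors, put

$$
\bar X=\frac1N\sum_{k}X_k,\qquad \|X\|_*=\Big(\frac1N\sum_{k}\mathbb E\|X_k\|^2\Big)^{1/2}.
$$

This is an $L^2$ norm. A single random vector is identified with the family that repeats it $N$ times. The notation $\mathcal O(\cdot)$ hides absolute constants and the quantities $\rho_f$, $\rho_\phi$ and $\Delta$ defined below.

## 3 Graph Federated Learning

### 3.1 Problem Formulation

The $N\ge2$ clients are the nodes of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with Laplacian $L$. As in [1], let

$$
B_N=\frac1N\mathrm{Id}-\frac1{N^2}\mathbf 1\mathbf 1^\top,\qquad \lambda=\lambda_{\max}(B_NL^\dagger),
$$

where $L^\dagger$ is the pseudoinverse. The objective is $F=\frac1N\sum_kF_k$, with $F_k(W)=\mathbb E f_k(W;\Xi)$ and $\Xi$ the random data of all clients.

The unbiased stochastic gradient has the form $\nabla f_k(W;\Xi)=\phi_k(h_1,\dots,h_N)$. Here $h_j$ is the hidden representation of client $j$ under the model $W$. Client $k$ uses estimates $\hat h_{j\to k}$ in place of the $h_j$.

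### 3.2 Learning Procedure

All clients start from the same point. At step $t$, client $k$ holds $W_k^t$ and uses a mini-batch drawn independently of the past. Let $g_k^t$ be the mini-batch mean of $\phi_k(\hat h_{1\to k},\dots,\hat h_{N\to k})$. Let $u_k^t$ be the same mean with the exact representations at $W_k^t$. The update is

$$
W_k^{t+1}=\begin{cases}W_k^t-\eta g_k^t,& I\nmid t+1,\\ \bar W^t-\eta\bar g^t,& I\mid t+1.\end{cases}
$$

In both cases $\bar W^{t+1}=\bar W^t-\eta\bar g^t$. We assume that $F$ is bounded below, and write

$$
\Delta=F(\bar W^0)-\inf F,\qquad R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar W^t)\|^2 .
$$

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla F_k$ is $\rho_f$-Lipschitz.

**Assumption 2 (Representation error).** For every step, every sample and all $j,k$, we have $\mathbb E\|\hat h_{j\to k}-h_j\|^2\le\sigma_j^2$. Put $\sigma_H^2=\sum_j\sigma_j^2$.

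**Assumption 3 (Graph smoothing).** The graph is connected, and for all $W$,
$$\sum_{\{i,j\}\in\mathcal E}\|\nabla F_i(W)-\nabla F_j(W)\|^2\le\kappa^2.$$

**Assumption 4 (Stochastic gradients).**

(i) For all $W_1,\dots,W_N$, we have $\sum_k\mathbb E\|\nabla f_k(W_k;\Xi)-\nabla F_k(W_k)\|^2\le\sigma_{\mathcal G}^2$.

(ii) For all $k$, $h$ and $h'$, we have $\|\phi_k(h)-\phi_k(h')\|^2\le\rho_\phi^2\sum_j\|h_j-h_j'\|^2$.

**Interpretation of Assumptions.** These are the assumptions of [1], with Assumption 4 in the form used in its proof [1, Appendix B.2]. The printed Assumption 4 has a common point $W$ in (i) and no squares inside the sum in (ii). Our upper bounds also hold under that wording, with $\sigma_{\mathcal G}^2/N$ replaced by $\sigma_{\mathcal G}^2$ and $\sigma_H^2$ replaced by $\sum_j\sigma_j$. Our counterexamples apply under either wording (Appendix B.3).

### 4.2 Convergence Analysis

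Put

$$
\sigma=\frac{\sigma_{\mathcal G}}{\sqrt N}+\rho_\phi\sigma_H,\qquad \zeta=\kappa\sqrt\lambda,\qquad q=(1+\eta\rho_f)^{I-1}.
$$

**Theorem 4.1.** *Under Assumptions 1–4, for every $0<\eta\le1/\rho_f$ and all $I,T\ge1$,*

$$
R_T\le\frac{2\Delta}{\eta T}+\big(\sigma+(q-1)(\sigma+\zeta)\big)^2 .
$$

*Proof.* See Appendix A.2. ∎

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\theta=I\eta\rho_f$ and $S=\sigma_{\mathcal G}^2/N+\rho_\phi^2\sigma_H^2$. Then*

$$
R_T\le\frac{2\Delta}{\eta T}+4S+8\theta^2e^{2\theta}\,(S+\kappa^2\lambda). \tag{3}
$$

*If (2) also holds, then*

$$
R_T\le\frac{2\Delta}{\eta T}+112\,e^{2\theta}\rho_f^2\,I^2\eta^2\Big(\frac{\sigma_{\mathcal G}^2}{N}+\rho_\phi^2\sigma_H^2+\kappa^2\lambda\Big). \tag{4}
$$

*Proof.* We have $q-1\le e^\theta-1\le\theta e^\theta$. Applying $(x+y)^2\le2x^2+2y^2$ twice, together with $\sigma^2\le2S$, gives (3). Under (2) we have $4S\le104\,\theta^2S$, which gives (4). ∎

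**Remark 1.** The hypothesis $I\eta^2<1/(13\rho_f^2)$ of [1] implies $\eta<1/\rho_f$ and $\theta<\sqrt{I/13}$. So the corollary applies throughout that range, and $e^{2\theta}$ is bounded in terms of $I$ alone. In the usual regime $\theta\le1$, this factor is an absolute constant.

Inequality (3) is the corrected counterpart of the explicit estimate at the end of the proof in [1]. That estimate also has a floor of order $S$. One conditional expectation lowers the floor, although the corollary does not need this.

**Proposition 4.3.** *In the setting of Theorem 4.1,*

$$
R_T\le\frac{2\Delta}{\eta T}+\eta\rho_f\sigma^2+\big(\rho_\phi\sigma_H+(q-1)(\sigma+\zeta)\big)^2 .
$$

*Proof.* See Appendix A.3. ∎

**Remark 2.** For $\theta\le1$, the proposition gives

$$
R_T=\mathcal O\Big(\frac1{\eta T}+\frac{I^2\eta^2\sigma_{\mathcal G}^2}{N}+I^2\eta^2\kappa^2\lambda+\frac{\eta\sigma_{\mathcal G}^2}{N}+\sigma_H^2\Big). \tag{5}
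$$

Take $\eta=\sqrt{N/T}$ with $T\ge NI^2\rho_f^2$, and suppose $\sigma_H^2=\mathcal O(I^2\eta^2)$. Treating $\sigma_{\mathcal G}$ and $\kappa$ as constants, we obtain

$$
R_T=\mathcal O\Big(\frac1{\sqrt{NT}}+\frac{NI^2}{T}+\frac{N\lambda I^2}{T}\Big).
$$

This is the rate of [1, Corollary 4.2], with the same correction by $N$ in the last term.

## 5 Necessity of the Corrections

Both examples have a one-dimensional parameter and satisfy Assumptions 1–4 with $\rho_f=\rho_\phi=1$.

### 5.1 Noise and Bias

**Proposition 5.1.** *Fix a connected graph, $I\ge1$ and $b,v\in[0,1]$. There is an instance with $\kappa=\Delta=0$, $\sigma_H=b$ and $\sigma_{\mathcal G}^2/N=v^2$ such that, for every $0<\eta\le1$,*

$$
\lim_{T\to\infty}R_T=b^2+\frac{\eta v^2}{2-\eta}.
$$

*Proof.* See Appendix B.1. ∎

For fixed $N$ and $I$, the bound (1) would make this limit $\mathcal O(\eta^2)$. Thus (1) fails without (2), even when $b=0$. The example also attains the last two terms of (5) up to constants.

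### 5.2 Heterogeneity

**Proposition 5.2.** *Let $\mathcal G$ be complete with $N$ even, let $I=2m+1$ with $m\ge1$, and let $0<\eta\le1$. There is an instance with $\sigma_{\mathcal G}=\sigma_H=0$, $\Delta=1$ and*

$$
\kappa^2\lambda=\big((1+\eta)^m-1\big)^{-2}
$$

*such that $R_T\ge\eta^2/(4I)$ whenever $I$ divides $T$.*

*Proof.* See Appendix B.2. ∎

**The factor $1/N$.** Take $I=3$ and $\eta=1/12$. The hypothesis of (1) and condition (2) both hold. The lower bound is a positive constant, whereas (1) tends to zero as $T,N\to\infty$. The discrepancy arises in [1, Lemma A.4], which bounds a sum over clients by a quantity that bounds only their mean.

**The exponential factor.** Take $N=2$ and $\eta=1/(4\sqrt I)$. Again both conditions hold, and $\theta=\sqrt I/4$. As $I\to\infty$ through odd integers,

$$
\kappa^2\lambda=e^{-(1+o(1))\theta},\qquad\text{while}\qquad R_T\ge\frac1{64I^2}\quad\text{for } I\mid T.
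$$

Letting $T\to\infty$ first shows that the factor $e^{2\theta}$ in (4) cannot be replaced by any polynomial in $I$, or by $\mathcal O(e^{c\theta})$ with $c<1$. The discrepancy arises in [1, Lemma A.5]. Summing the drift over time counts an earlier step up to $I-1$ times, and this multiplicity is omitted there.

## 6 Conclusion

The convergence of GFL follows from one recursion for the root-mean-square gradient error and the usual descent inequality. The argument is explicit and covers all learning rates allowed in [1]. It differs from the printed bound by three corrections, each of which is forced by an example.

## References

[1] S. Wu, M. Zhang, Y. Li, C. Yang and P. Li. Graph federated learning with hidden representation sharing. arXiv:2212.12158, 2022.

[2] H. Yu, R. Jin and S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019. arXiv:1905.03817.

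[3] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[4] T. Qin, S. R. Etesami and C. A. Uribe. The role of local steps in Local SGD. arXiv:2203.06798, 2022.

[5] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[6] Z. Wang, K. Huang, K. H. Johansson and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

[7] S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019. arXiv:1805.09767.

[8] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[9] M. Fiedler. Algebraic connectivity of graphs. Czechoslovak Mathematical Journal 23:298–305, 1973.

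[10] S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He and K. Chan. Adaptive federated learning in resource constrained edge computing systems. IEEE Journal on Selected Areas in Communications, 2019. arXiv:1804.05271.

[11] F. Lucchetti and M. Völp. CovFedAvg: Local low-loss curves and federated model selection. arXiv:2610.39902, 2026.

## Appendix A: Proofs of Main Results

### A.1 Basic Algebra

For any family $X$ and any random vector $c$, Pythagoras' identity reads $\|X-c\|_*^2=\|X-\bar X\|_*^2+\|\bar X-c\|_*^2$. Hence

$$
\|X-\bar X\|_*\le\|X-c\|_*,\qquad \|\bar X\|_*\le\|X\|_*. \tag{6}
$$

Assumptions 2 and 4, with Jensen's inequality for the mini-batch means, give

$$
\|g^t-u^t\|_*\le\rho_\phi\sigma_H,\qquad \big\|\big(u_k^t-\nabla F_k(W_k^t)\big)_k\big\|_*\le\sigma_{\mathcal G}/\sqrt N. \tag{7}
$$

The matrix $NB_N$ is the orthogonal projection onto $\mathbf 1^\perp$, which is the range of $L$ because the graph is connected. If $\lambda_2$ is the least positive eigenvalue of $L$, it follows that $\lambda=1/(N\lambda_2)$ and $L\succeq\lambda_2NB_N$. Thus, for $x\in\mathbb R^N$,

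$$
\frac1N\sum_k(x_k-\bar x)^2=x^\top B_Nx\le\lambda\,x^\top Lx=\lambda\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)^2 .
$$

Applying this to each coordinate of the gradients, and using Assumption 3, gives

$$
\big\|\big(\nabla F_k(\bar W^t)-\nabla F(\bar W^t)\big)_k\big\|_*\le\zeta. \tag{8}
$$

### A.2 Proof of Theorem 4.1

Put

$$
a^t=\nabla F(\bar W^t),\qquad r_k^t=g_k^t-\nabla F_k(\bar W^t),\qquad \varepsilon_t=\sigma+\rho_f\|W^t-\bar W^t\|_*.
$$

By (7), Assumption 1 and the triangle inequality, $\|r^t\|_*\le\varepsilon_t$.

**Recursion.** If $I\nmid t+1$, then

$$
W_k^{t+1}-(\bar W^t-\eta a^t)=(W_k^t-\bar W^t)-\eta r_k^t-\eta\big(\nabla F_k(\bar W^t)-a^t\big).
$$

By (6) and (8), $\|W^{t+1}-\bar W^{t+1}\|_*\le\|W^t-\bar W^t\|_*+\eta(\varepsilon_t+\zeta)$. Equivalently,

$$
\varepsilon_{t+1}+\zeta\le(1+\eta\rho_f)(\varepsilon_t+\zeta).
$$

Since $\varepsilon_t=\sigma$ whenever $I\mid t$, we obtain for all $t$

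$$
\varepsilon_t\le q(\sigma+\zeta)-\zeta=\sigma+(q-1)(\sigma+\zeta). \tag{9}
$$

**Descent.** We have $\bar W^{t+1}=\bar W^t-\eta(a^t+\bar r^t)$. Since $\nabla F$ is $\rho_f$-Lipschitz and $\eta\rho_f\le1$,

$$
F(\bar W^{t+1})-F(\bar W^t)\le-\eta\langle a^t,a^t+\bar r^t\rangle+\frac\eta2\|a^t+\bar r^t\|^2=-\frac\eta2\|a^t\|^2+\frac\eta2\|\bar r^t\|^2 .
$$

Sum over $t<T$, use $F(\bar W^T)\ge\inf F$, and take expectations. By (6), $\mathbb E\|\bar r^t\|^2\le\varepsilon_t^2$, so

$$
R_T\le\frac{2\Delta}{\eta T}+\max_{t<T}\varepsilon_t^2 .
$$

Now apply (9). ∎

### A.3 Proof of Proposition 4.3

Let $\mathbb E_t$ denote conditioning on the history before the samples of step $t$. Put $\mu^t=\mathbb E_t\bar g^t$ and $p^t=\mathbb E_t\bar u^t=\frac1N\sum_k\nabla F_k(W_k^t)$.

Conditional expectation is an orthogonal projection in $L^2$. Therefore (6), (7) and (9) give

$$
\|\bar g^t-\mu^t\|_*\le\|\bar g^t-p^t\|_*\le\sigma
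$$

and

$$
\|\mu^t-a^t\|_*\le\|\bar g^t-\bar u^t\|_*+\|p^t-a^t\|_*\le\rho_\phi\sigma_H+(q-1)(\sigma+\zeta).
$$

Use $\mathbb E_t\|\bar g^t\|^2=\|\mu^t\|^2+\mathbb E_t\|\bar g^t-\mu^t\|^2$ in the smoothness inequality. As in A.2, this gives

$$
\mathbb E_tF(\bar W^{t+1})-F(\bar W^t)\le-\frac\eta2\|a^t\|^2+\frac\eta2\|\mu^t-a^t\|^2+\frac{\rho_f\eta^2}2\,\mathbb E_t\|\bar g^t-\mu^t\|^2 .
$$

Take expectations and sum over $t<T$. ∎

## Appendix B: Proofs for the Examples

### B.1 Proof of Proposition 5.1

Let $x$ be uniform on $\{-v,v\}$. Take $h_j=W+x$ and $f_k=h_1^2/2$, so that $\phi_k(h)=h_1$ and $\nabla F_k(W)=W$. Set $\hat h_{1\to k}=h_1+b$, and let the other estimates be exact. Start at $0$, and at each step give all clients the same fresh sample $x^t$.

The constants are as stated. All clients follow

$$
W^{t+1}=(1-\eta)W^t-\eta(b+x^t).
$$

The mean of $W^t$ tends to $-b$. Its variance tends to $\eta^2v^2/(1-(1-\eta)^2)=\eta v^2/(2-\eta)$. Since $\nabla F(W)=W$, the claim follows. ∎

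### B.2 Proof of Proposition 5.2

Let $\zeta=((1+\eta)^m-1)^{-1}$ and $\psi(w)=\max\{0,1-|w-1|\}$. Define $F$ by

$$
F(0)=0,\qquad F'(w)=-\psi(w)+\psi(-w-\eta\zeta).
$$

The two tents have disjoint supports and area one. Hence $F'$ is $1$-Lipschitz and $\min F=-1$. Start at $0$, so that $\Delta=1$.

Give half of the clients the label $y_k=1$ and the others $y_k=-1$. Take $h_j=W$ and $f_k=F(h_k)-y_k\zeta h_k$, with exact representations and no noise. There are $N^2/4$ edges between opposite labels, so $\kappa^2=N^2\zeta^2$. The complete graph has $\lambda_2=N$, so $\lambda=1/N^2$ and $\kappa^2\lambda=\zeta^2$.

Define an increasing sequence by $z_0=0$ and $z_{s+1}=z_s+\eta(\zeta+\psi(z_s))$. By induction, after $s\ge1$ local steps the clients with label $1$ are at $z_s$, and the others are at $-\eta\zeta-z_{s-1}$. Their average is

$$
\tfrac12(z_s-z_{s-1}-\eta\zeta)=\tfrac\eta2\,\psi(z_{s-1}). \tag{10}
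$$

Since $\psi(w)=w$ on $[0,1]$, we have $z_s=\zeta((1+\eta)^s-1)$ for $s\le m$. In particular, $z_m=1$.

We claim that $z_{2m}\ge2$. Otherwise $z_m,\dots,z_{2m}$ all lie in $[1,2)$, where each step multiplies $\zeta+2-z_s$ by $1-\eta$. This gives

$$
\zeta+2-z_{2m}=(1-\eta)^m(\zeta+1)=(1-\eta^2)^m\zeta\le\zeta,
$$

a contradiction.

By (10), the average returns to $0$ after $I=2m+1$ steps, so every round repeats the first. After $m+1\le I-1$ steps of each round, the average is $\eta/2$, where $|F'|=\eta/2$. Each round therefore contributes at least $\eta^2/4$ to the sum defining $R_T$. ∎

### B.3 The Printed Wording of the Assumptions

**Upper bounds.** Assumption 4 enters only through (7). If (i) is assumed only at a common point, each client still has variance at most $\sigma_{\mathcal G}^2$ everywhere. The second bound in (7) then becomes $\sigma_{\mathcal G}$.

If (ii) has no squares inside the sum, use $\mathbb E\|\hat h_{j\to k}-h_j\|\le\sigma_j$. The first bound in (7) then becomes $\rho_\phi(\sum_j\sigma_j)^{1/2}$. The rest of Appendix A is unchanged.

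**Examples.** Both examples satisfy the printed (i). A bounded Lipschitz function is Hölder continuous with exponent $1/2$, so the example in B.2 satisfies the printed (ii) with $\rho_\phi=\sqrt2$.

In B.1, replace the squared loss by the Huber loss whose derivative is $h_1$ clipped to $[-4,4]$. The printed (ii) then holds with $\rho_\phi=\sqrt8$. Since $|W^t|\le2$, neither the iterates nor the gradients along them change.

Finally, [1] takes the constants in its assumptions to be positive. Any constant that vanishes in our examples can be replaced by an arbitrarily small positive upper bound, and the contradictions with (1) persist.
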